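# UNIVERSALITY AND UNDECIDABILITY IN OPTIMAL CONTROL OF THE POLYHEDRAL SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear terminal cost for the sweeping process generated by $n$ half-spaces of $\mathbb R^n$. Their normals are fixed and linearly independent, and their offsets are controls with Lipschitz constant at most one. The costs for which a given control is optimal form a closed convex set. We show that in high dimension its sections are otherwise arbitrary. For each $d$ there are a one-parameter family of systems and an affine family of costs, indexed by $[-1,1]^d$, in which every closed convex subset of this cube occurs as the optimality region of a uniform translation. With rational data, exactly the effectively closed convex sets occur. Hence, for one fixed rational system, optimality, local optimality, and first-order stationarity of a given control are undecidable properties of the cost. We also construct a rational problem that has optimal controls but no computable one, and we prove that approximating the optimal value is PSPACE-complete when the dimension is part of the input.

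**Keywords.** sweeping process, optimal control, optimality conditions, exact penalization, universality, undecidability.

**AMS (MOS) subject classification:** 49J52, 49K21, 49M25, 34A60, 03D35

## 1 Introduction and Problem Formulation

Moreau's sweeping process [16] describes a point pushed by a moving closed convex set $C(t)$ according to

$$-\dot x(t)\in N\big(x(t);C(t)\big)\quad\text{a.e. } t, \tag{1.1}$$

where $N$ is the normal cone of convex analysis. Colombo, Henrion, Hoang, and Mordukhovich [8] proposed to treat the moving set as the control. They proved an existence theorem and, for one half-space with Lipschitzian normal and offset, obtained necessary optimality conditions from discrete approximations. Necessary conditions have since been developed for controlled polyhedra [6, 9], for controls acting through a perturbation or a coupled equation [1, 5, 10], and for prox-regular sets with free final time [7].

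A recurring aim of this theory is to recognize optimal solutions by conditions that can be checked from the data. For a linear differential equation with a linear terminal cost and a free endpoint this aim is fully achieved, since the maximum principle is then necessary and sufficient. It is also achieved for each time discretization of a linear problem over (1.1) with polyhedra of fixed normals. Such a discretization is a program with complementarity constraints (cf. [19]) and splits into finitely many linear programs. It is natural to ask whether sufficiently refined conditions can do the same in continuous time, at least for first-order stationarity. We prove that they cannot, and we determine which sets an exact criterion would have to describe.

Let $A$ be an invertible $n\times n$ matrix with rows $a_i$, and let $c\in\mathbb R^n$. *Problem $P(A,c)$* is to

$$\text{minimize}\quad \langle c,x(1)\rangle \tag{1.2}$$

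over the trajectories of (1.1) on $[0,1]$ with $x(0)=0$ and

$$C(t):=\{x\in\mathbb R^n\mid Ax\le b(t)\},\qquad b(0)=0,\qquad |\dot b_i(t)|\le1\ \text{ a.e.},\quad i=1,\dots,n. \tag{1.3}$$

Lipschitzian functions $b$ as in (1.3) are the *feasible controls*. This is the model of [8] with $n$ half-spaces, frozen normals, and no running cost. The rows are not normalized, so each face has its own speed limit. The moving set is a translate of a fixed simplicial cone, the linear independence constraint qualification holds everywhere, and there are no endpoint constraints.

A feasible control $\bar b$ with trajectory $\bar x$ is called *stationary* if $-c$ is a regular (Fréchet) normal to the set of reachable endpoints at $\bar x(1)$. It admits a *descent segment* if, for some feasible $b$, the trajectory of $\bar b+s(b-\bar b)$ depends affinely on $s\in[0,1]$ and its cost strictly decreases in $s$. Such a control is neither stationary nor locally optimal, even in the norm of $W^{1,\infty}$.

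Our results on this class of problems are the following.

- For each $d$ there is a one-parameter family of systems, of a dimension depending only on $d$, in which *every* closed convex subset of $[-1,1]^d$ is the set of cost parameters that make a fixed control $\bar b(t)=t\omega$ optimal. Rational data give precisely the effectively closed convex sets (Theorem 5.1).
- For one rational matrix $A$ and one such control, optimality, local optimality, and stationarity are undecidable properties of $c$. Every algorithmically verifiable necessary condition accepts instances that admit a descent segment (Corollaries 5.2 and 5.3).
- Some problem with rational data has optimal controls, none of which is computable (Theorem 6.1).
- With the dimension as part of the input and the data written in binary, approximating the optimal value is PSPACE-complete (Theorem 6.2).

The dimensions involved are large, and we do not estimate them. Nothing is claimed for a single half-space. Exact criteria involving infinite-dimensional objects, such as verification functions, are not excluded, but no algorithm can decide whether they hold.

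Undecidability is known for several other dynamical questions; see the survey [4]. The closest result known to us is due to Gamarnik and Katz [12], who simulate counter machines by a Skorokhod problem with oblique reflection and show that stability from a given initial state is undecidable. Related results concern piecewise constant vector fields [2], linear systems with nonconvex control sets [11], and stability of predictive control [14]. We borrow from this literature the use of counter machines, the execution of infinitely many steps in finite time [3], and the storage of a bit sequence in a real coefficient by a Cantor expansion [20]. Theorem 6.1 is a control counterpart of Specker's computable function without computable maximizers [21].

Problem $P(A,c)$ presents a different difficulty. The reflection is normal, and the control velocities range over a whole cube, so the controller may mix instructions or disregard their order. Correct computation must be enforced by the linear cost alone. The main step of the proof is an *exact penalty estimate whose constant does not depend on the length of the computation*.

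The paper is organized as follows. Section 2 collects preliminaries. Section 3 realizes a class of complementarity systems by (1.1) and (1.3). Section 4 simulates machines by these systems and proves the penalty estimate. Section 5 contains the universality theorem and its consequences. Section 6 treats optimal solutions and values and ends with examples.

## 2 Tools of Discrete Approximation and Computability

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^1$ norm, with the same symbols for the induced matrix norms. Distances to sets are taken in $\|\cdot\|$, and $S(z)$ is the sum of the coordinates of $z$.

Put $C_0:=\{x\mid Ax\le0\}$ and $L_A:=\sqrt n\,|A^{-1}|$. Then $C(t)=C_0+u(t)$, where $u:=A^{-1}b$ is $L_A$-Lipschitz. By [16], each feasible control has a unique trajectory, and $|\dot x|\le L_A$. A Lipschitzian arc with $x(0)=0$ is this trajectory if and only if $Ax\le b$ and, almost everywhere,

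$$\dot x=-A^T\lambda,\qquad \lambda\ge0,\qquad \lambda_i=0\ \text{ whenever }\ \langle a_i,x\rangle<b_i. \tag{2.1}$$

Denote the optimal value by $V(A,c)$. We need a form of the classical error estimate for the catching-up scheme.

**Proposition 2.1 (effective discrete approximation).** *Given a feasible control with trajectory $x$, put $t_j:=j/N$ and $x_0:=0$, and let $x_{j+1}$ be the projection of $x_j$ onto $C(t_{j+1})$. Then*

$$|x(1)-x_N|\le L_A\sqrt{2/N}. \tag{2.2}$$

*Problem $P(A,c)$ has an optimal solution, and for rational data $V(A,c)$ can be computed to any prescribed accuracy.*

**Proof.** Let $d_j:=x(t_j)-x_j$. For $t\in[t_j,t_{j+1}]$, testing (1.1) with $x_{j+1}+u(t)-u(t_{j+1})\in C(t)$ gives $\langle\dot x(t),d_{j+1}\rangle\le2L_A^2(t_{j+1}-t)$. The projection inequality gives $\langle x_j-x_{j+1},d_{j+1}\rangle\le0$. Hence

$$|d_{j+1}|^2-|d_j|^2\le2\langle d_{j+1}-d_j,d_{j+1}\rangle\le 2L_A^2/N^2,$$

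and (2.2) follows. The projection of $x$ onto $C_0+u$ is nonexpansive in each of $x$ and $u$. Thus $b\mapsto x(1)$ is a uniform limit of continuous maps on the set of feasible controls, which is compact in the uniform norm, and the minimum is attained. Finally, the minimum of $\langle c,x_N\rangle$ is found by solving one linear program for each choice of active faces at the $N$ steps. △

We use standard notions of computability [17] and abbreviate "recursively enumerable" to r.e. A vector is *computable* if an algorithm approximates it to any prescribed accuracy. A control is computable if one algorithm does so for its values at all rational times. A subset of $\mathbb R^d$ is *effectively closed* if its complement is the union of an r.e. family of open rational boxes.

A *machine* with $r$ registers consists of:

- a finite directed graph $(Q,E)$ without loops, in which any two vertices are joined by at most one edge, regardless of direction;
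- distinct vertices $q_0$ and $q_*$, with no edge leaving $q_*$;
- an invertible integer $r\times r$ matrix $M_e$ and a set $T_e\subset\{1,\dots,r\}$ for each edge $e$;
- an input $z^0\in\mathbb R^r_+$ with $\|z^0\|\ge1$.

A walk $e_0,e_1,\dots$ starting at $q_0$ generates the vectors $z^{k+1}:=M_{e_k}z^k$. Step $k$ is *legal* if $z^k_i=0$ for all $i\in T_{e_k}$ and $z^{k+1}\ge0$. A *run* is a finite or infinite walk whose steps are all legal. It is *accepting* if it ends at $q_*$. We require of every machine the *gap condition*

**(G)** if $k$ is the first illegal step of a walk, then $z^k_i\ge1$ for some $i\in T_{e_k}$, or $z_i^{k+1}\le-1$ for some $i$.

The restrictions on the graph can always be met by inserting *idle* edges, which have $M_e=I$ and $T_e=\emptyset$.

Let $\Theta$ be the Cantor set of the numbers $\theta=\sum_{i\ge1}2\alpha_i3^{-i}$ with $\alpha_i\in\{0,1\}$. A *counter machine with tape* $\theta\in\Theta$ has the input

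$$z^0=(1,\theta,1-\theta,0,\dots,0).$$

Its counters are the registers with $i\ge4$. Each edge is idle, tests a counter for zero, adds $\pm z_1$ to a counter, or *reads the bit* $\alpha\in\{0,1\}$ by

$$z_2\mapsto3z_2-2\alpha z_1,\qquad z_3\mapsto3z_3-2(1-\alpha)z_1.$$

These matrices are invertible and satisfy $\|M_e\|\le3$. Along a run we have $z_1=z_2+z_3=1$, and the counters are integers. Reading the correct bit shifts the expansion of $z_2\in\Theta$, while reading the wrong bit makes $z_2$ or $z_3$ at most $-1$. Thus (G) holds.

We shall use two classical facts. First, every partial recursive function is computed by a finite program made of increments, decrements, and zero tests of counters [15]. Second, there is a decidable infinite tree of finite binary words with no computable infinite branch [13].

## 3 Reduction of Guarded Systems to the Sweeping Process

A *guarded system* on $\mathbb R^p$ is given by linear forms $g_1,\dots,g_p$, called guards, linear forms $h_1,\dots,h_m$, and numbers $\eta_1,\dots,\eta_m\in[0,1]$. Let $\delta\ge0$. A Lipschitzian path $y\colon[0,1]\to\mathbb R^p$ with $y(0)=0$ and nondecreasing components is *$\delta$-admissible* if

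$$\begin{aligned}&h_l(y(t))+\eta_lt\ge-\delta&&\text{for all } t \text{ and } l,\\ &\dot y_j(t)=0&&\text{for all } j \text{ and a.e. } t \text{ with } g_j(y(t))>\delta.\end{aligned}\tag{3.1}$$

Fix an integer $G\ge1$ bounding all the norms $\|\nabla g_j\|$ and $\|\nabla h_l\|$, and put $K:=4G^2$.

To this system we associate the state $x=(\tau,v,w,\xi,\chi)\in\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R^p\times\mathbb R^m$ and the moving set

$$\begin{aligned}-\tau&\le b^0,\\ -v_j/2&\le b^1_j,\\ -v_j-w_j&\le b^2_j,\\ 2\tau-v_j-w_j+g_j(w)-\xi_j&\le b^3_j,\\ (1-\eta_l)\tau-h_l(w)-\chi_l&\le b^4_l.\end{aligned}\tag{3.2}$$

Its matrix $A$ is square and triangular with nonzero diagonal. Define the *reference control* $\bar b$ and the affine function $\pi$ by

$$\bar b^0=\bar b^2_j=-t,\qquad\bar b^1_j=-t/2,\qquad\bar b^3_j=\bar b^4_l=t,\qquad \pi(x):=1-\tau+S(\xi)+S(\chi). \tag{3.3}$$

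The coordinate $\tau$ is a clock that cannot make up for lost time, while $\xi$ and $\chi$ keep a permanent record of violations.

**Theorem 3.1 (realization of guarded systems).** *The following hold for the moving set (3.2).*

**(i)** *For every feasible control, the number $\pi:=\pi(x(1))$ is nonnegative, and there is a $K\pi$-admissible path $y$ with $\|w(t)-y(t)\|\le K\pi$ on $[0,1]$.*

**(ii)** *Let $y$ be $0$-admissible with $\|\dot y\|\le1/(3G)$, and put $\psi_j:=\max\{g_j(y),0\}-y_j$. The control obtained from $\bar b$ by setting $b_j^1:=-(t+\psi_j)/2$ is feasible, and its trajectory is*

$$\tau=t,\qquad v_j=t+\psi_j,\qquad w=y,\qquad\xi=0,\qquad\chi=0. \tag{3.4}$$

*In particular, $\pi(x(1))=0$.*

**Proof.** Group the multipliers in (2.1) as in (3.2). Then

$$\begin{aligned}\dot\tau&=\lambda^0-2S(\lambda^3)-\sum_l(1-\eta_l)\lambda^4_l,\qquad \dot v=\tfrac12\lambda^1+\lambda^2+\lambda^3,\\ \dot w&=\lambda^2+\lambda^3-\sum_j\lambda^3_j\nabla g_j+\sum_l\lambda^4_l\nabla h_l,\qquad\dot\xi=\lambda^3,\qquad\dot\chi=\lambda^4.\end{aligned}$$

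Almost everywhere on the set $\{\tau=-b^0\}$ we have $\dot\tau=-\dot b^0\le1$. Off this set $\lambda^0=0$, and so $\dot\tau\le0$. Thus $t-\tau$ and the components of $\xi$ and $\chi$ are nondecreasing and vanish at $t=0$. Their sum lies in $[0,\pi]$ at all times.

Put $y(t):=\int_0^t\lambda^2\,ds$. The equation for $w$ gives $\|w-y\|\le(1+G)\pi\le2G\pi$. Hence the values of any $g_j$ or $h_l$ at $w$ and at $y$ differ by at most $2G^2\pi$. Since $b^4_l(t)\le t$, we have

$$h_l(w)+\eta_lt\ge-(1-\eta_l)(t-\tau)-\chi_l\ge-\pi.$$

For a.e. $t$ with $\dot y_j(t)>0$ the third inequality in (3.2) is active, so $v_j+w_j=-b_j^2\le t$. The fourth inequality then gives

$$g_j(w)\le2(t-\tau)+\xi_j\le2\pi.$$

These estimates prove (i).

In (ii) we have $|\dot\psi_j|+\dot y_j\le(G+2)\|\dot y\|\le1$, so the control is feasible. The arc (3.4) satisfies (3.2). Equality holds in the first two lines, and it holds in the third whenever $g_j(y)\le0$. Therefore (2.1) is satisfied with

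$$\lambda^0=1,\qquad\lambda^1_j=2(1+\dot\psi_j-\dot y_j),\qquad\lambda^2=\dot y,\qquad\lambda^3=0,\qquad\lambda^4=0.$$

This completes the proof. △

The choice $y=0$ gives the trajectory $\bar x$ of $\bar b$. If $y$ is replaced by $sy$ with $s\in[0,1]$, the control and the trajectory in (ii) depend affinely on $s$.

## 4 Stable Simulation of Machines

Fix a machine and rational numbers $\rho,\sigma\in(0,1)$ with $\rho\|M_e\|\le1-\sigma$ for all $e$. Put

$$B_e:=\operatorname{diag}(\rho M_e,\rho^2M_e),$$

so that $\|B_e\|\le1-\sigma$. Let $\kappa\ge1$ be an integer bounding all $\|B_e^{-1}\|$. Along any walk the vectors $\zeta^k:=(\rho^kz^k,\rho^{2k}z^k)$ satisfy

$$\zeta^{k+1}=B_{e_k}\zeta^k,\qquad\|\zeta^k\|\le2\|z^0\|(1-\sigma)^k. \tag{4.1}$$

Thus the registers are kept in two copies. Tests are made on the first copy, and the output is read from the second. The faster decay of the second copy makes the benefit of an illegal step comparable to the violation it requires, however large the registers have become.

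We now define a guarded system. Its variable is $y=(\mu,(f_e)_{e\in E})$, where $\mu\in\mathbb R$ and $f_e\in\mathbb R^{2r}$. The entries of $f_e$ with indices in $T_e$ are fixed at zero and are not counted as variables. The *content* of a vertex $q$ is

$$Z_q(y):=\mathbf 1_{\{q=q_0\}}\,\mu\zeta^0+\sum_{e\text{ enters }q}B_ef_e-\sum_{e\text{ leaves }q}f_e. \tag{4.2}$$

The forms $h_l$ are the $m_0:=2r|Q|$ coordinates of the contents, with $\eta_l=0$. The guards are

$$\sum_eS(f_e)\ \text{ for }\mu,\qquad\qquad\sum_{q\notin e}S(Z_q)\ \text{ for each variable entry of }f_e,$$

where $q\notin e$ means that $q$ is not an end of $e$. Define the *residual* and the *output* by

$$R(y):=\sum_{q\ne q_*}S(Z_q(y)),\qquad O(y):=\text{the last } r \text{ coordinates of }Z_{q_*}(y).$$

Let $\Gamma\subset\mathbb R^r$ consist of $0$ and all positive multiples of the final vectors $z^k$ of accepting runs.

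**Proposition 4.1 (paths generated by runs).** *For each accepting or infinite run there is a $0$-admissible path with $R(y(1))=0$ and constant speed $\|\dot y\|=\Lambda$, where $1\le\Lambda\le1+2\|z^0\|/\sigma$. If the run is accepting and has length $k$, then $O(y(1))=\rho^{2k}z^k$.*

**Proof.** First increase $\mu$ from $0$ to $1$. Then, for $j=0,1,\dots$, increase $f_{e_j}$ by $\zeta^j$ along a segment. This is allowed because $\zeta^j\ge0$ vanishes on $T_{e_j}$. During this stage the two ends of $e_j$ have contents $(1-s)\zeta^j$ and $s\zeta^{j+1}$, with $s\in[0,1]$, and all other contents vanish. Hence (3.1) holds with $\delta=0$. By (4.1), the polygonal line has length $\Lambda=1+\sum_j\|\zeta^j\|$ within the stated bounds, and we traverse it at constant speed. The final contents are all zero, except that $Z_{q_*}=\zeta^k$ in the accepting case. △

We turn to the converse. Let $\delta\ge0$, and let $y$ be any path such that

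$$y\ \text{ is }\delta\text{-admissible}\quad\text{and}\quad R(y(1))\le\delta. \tag{4.3}$$

Write $Z_q(t):=Z_q(y(t))$, and put $\varepsilon:=(2m_0+2)\delta$ and $L:=7\kappa$. A vector $Z$ with at most $m_0$ entries, all at least $-\delta$, satisfies $\|Z\|\le S(Z)+2m_0\delta$. Consequently,

$$\sum_{q\notin e}\|Z_q(t)\|\le\varepsilon\ \text{ for a.e. } t \text{ with }\dot f_e(t)\ne0,\qquad\quad\sum_{q\ne q_*}\|Z_q(1)\|\le\varepsilon. \tag{4.4}$$

Let $t_0$ be the largest $t\in[0,1]$ with $\sum_eS(f_e(t))\le\delta$. By its guard, $\mu$ equals a constant $\bar\mu$ on $[t_0,1]$. By (4.2),

$$\|Z_{q_0}(t_0)-\bar\mu\zeta^0\|+\sum_{q\ne q_0}\|Z_q(t_0)\|\le2\delta\le\varepsilon. \tag{4.5}$$

No edge leaves $q_*$, and $\dot f_e\ge0$. Hence $\frac d{dt}R(y(t))\le-\sigma\sum_e\|\dot f_e\|$ a.e. on $[t_0,1]$, which yields

$$\sum_e\|f_e(1)-f_e(t)\|\le\frac1\sigma\Big(\sum_{q\ne q_*}\|Z_q(t)\|+\varepsilon\Big),\qquad t\in[t_0,1]. \tag{4.6}$$

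Say that a time $t\in[t_0,1]$ is *concentrated at* $q$ if $\sum_{q'\ne q}\|Z_{q'}(t)\|\le2\varepsilon$.

**Proposition 4.2 (extraction of one step).** *Assume (4.3). Let $t$ be concentrated at $q\ne q_*$, with $\|Z_q(t)\|>L\varepsilon$. Then there are an edge $e$ from $q$ to a vertex $q'$ and a time $t'\in(t,1]$ concentrated at $q'$ such that the increments $\Delta_{e'}:=f_{e'}(t')-f_{e'}(t)$ satisfy*

$$\sum_{e'\ne e}\|\Delta_{e'}\|\le L\varepsilon,\qquad\|\Delta_e-Z_q(t)\|\le L\varepsilon,\qquad\|Z_{q'}(t')-B_eZ_q(t)\|\le L\varepsilon. \tag{4.7}$$

**Proof.** Let $t'$ be the first time after $t$ with $\|Z_q(t')\|\le\varepsilon$. It exists by the second part of (4.4). By the first part, $f_{e'}$ is constant on $[t,t']$ for every edge $e'$ not incident to $q$.

Suppose that $e'$ joins $q$ with $q''$, in either direction. It is the only edge between these vertices, so $Z_{q''}(t')-Z_{q''}(t)$ equals $B_{e'}\Delta_{e'}$ or $-\Delta_{e'}$. Therefore

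$$\|\Delta_{e'}\|\le\kappa\|Z_{q''}(t')-Z_{q''}(t)\|. \tag{4.8}$$

The content $Z_q$ is not constant on any interval $[s,t']$ with $t\le s<t'$. Since $E$ is finite, there is an edge $e$ incident to $q$ for which the first inequality in (4.4) holds along a sequence of times increasing to $t'$. By continuity it holds at $t'$. Let $q'$ be the other end of $e$. Then $t'$ is concentrated at $q'$, and summing (4.8) over $e'\ne e$ gives

$$\sum_{e'\ne e}\|\Delta_{e'}\|\le3\kappa\varepsilon.$$

If $e$ entered $q$, we would have

$$\|\Delta_e\|=S\big(Z_{q'}(t)-Z_{q'}(t')\big)\le2\varepsilon+m_0\delta\le3\varepsilon.$$

Then (4.2) would give $\|Z_q(t)\|\le\varepsilon+3\kappa\varepsilon+3\varepsilon\le L\varepsilon$, contrary to the assumption. Thus $e$ leaves $q$, and (4.2) yields $\|\Delta_e-Z_q(t)\|\le\varepsilon+3\kappa\varepsilon\le4\kappa\varepsilon$. The last inequality in (4.7) follows from $Z_{q'}(t')=Z_{q'}(t)+B_e\Delta_e$ and $\|Z_{q'}(t)\|\le2\varepsilon$. △

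**Theorem 4.3 (error bound independent of the length of the computation).** *Assume (4.3), and put $K_0:=4L(2m_0+2)\|z^0\|/\sigma^2$.*

**(i)** *We have $\operatorname{dist}(O(y(1));\Gamma)\le K_0\delta$.*

**(ii)** *If $\delta=0$, $y(1)\ne0$, and the machine has no accepting run, then $\bar\mu>0$ and there is an infinite run such that*

$$f_e(1)=\bar\mu\sum_{k:\,e_k=e}\zeta^k\quad\text{for all } e\in E.$$

**Proof.** By (4.5), $t_0$ is concentrated at $q_0$. Apply Proposition 4.2 repeatedly to get times $t_k$, vertices $q_k$, and edges $e_k$, stopping if $q_k=q_*$ or $\|Z_{q_k}(t_k)\|\le L\varepsilon$. Let $z^k$ and $\zeta^k$ be generated by this walk, which need not be a run. The errors $E_k:=\|Z_{q_k}(t_k)-\bar\mu\zeta^k\|$ satisfy $E_0\le\varepsilon$ and $E_{k+1}\le(1-\sigma)E_k+L\varepsilon$. Thus

$$E_k\le L\varepsilon/\sigma\quad\text{for all } k. \tag{4.9}$$

We claim that if $j$ is the first illegal step, then

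$$\bar\mu\rho^{j+1}\le2L\varepsilon/\sigma. \tag{4.10}$$

Consider the two alternatives in (G). If $z_i^j\ge1$ with $i\in T_{e_j}$, then the $i$th entry of $f_{e_j}$ is zero, and (4.7) gives $\bar\mu\rho^j\le E_j+L\varepsilon$. If $z_i^{j+1}\le-1$, then the lower bound $-\delta$ on the contents gives $\bar\mu\rho^{j+1}\le E_{j+1}+\delta$. Both imply (4.10).

Suppose first that the walk ends at $q_k=q_*$. By (4.6), the total increment of the $f_e$ after $t_k$ is at most $3\varepsilon/\sigma$. With (4.9) this gives

$$\|O(y(1))-\bar\mu\rho^{2k}z^k\|\le2L\varepsilon/\sigma.$$

If the walk is a run, then $\bar\mu\rho^{2k}z^k\in\Gamma$, and (i) follows. Otherwise (4.10) holds with $j+1\le k$. Since $\rho^k\|z^k\|\le\|z^0\|$, we obtain

$$\|\bar\mu\rho^{2k}z^k\|\le\bar\mu\rho^k\|z^0\|\le2L\varepsilon\|z^0\|/\sigma,$$

and hence $\|O(y(1))\|\le K_0\delta$.

Suppose next that the walk never visits $q_*$. Then $\inf_k\|Z_{q_k}(t_k)\|\le L\varepsilon/\sigma$. This follows from the stopping rule if the walk is finite, and from (4.1) and (4.9) if it is infinite. For each $k$, concentration at $q_k$ and (4.6) give

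$$\|Z_{q_*}(1)\|\le2\varepsilon+\sigma^{-1}\big(\|Z_{q_k}(t_k)\|+3\varepsilon\big).$$

Thus $\|O(y(1))\|\le2L\varepsilon/\sigma^2\le K_0\delta$, which completes the proof of (i).

In (ii) we have $\varepsilon=0$ and $f_e(t_0)=0$. If $\bar\mu=0$, then (4.6) gives $y(1)=0$, so $\bar\mu>0$. By (4.10) every step is legal, and hence the walk avoids $q_*$. By (4.9), $Z_{q_k}(t_k)=\bar\mu\zeta^k\ne0$, so the walk never stops. By (4.7), on $[t_k,t_{k+1}]$ the vector $f_{e_k}$ increases by $\bar\mu\zeta^k$ and the other $f_e$ are constant. The increments after $t_k$ tend to zero by (4.6), which proves (ii). △

Now form the moving set (3.2) from this guarded system, possibly with additional constraints $h_l$, and let $G$ and $K$ be as in Section 3. Put

$$\Psi(x):=(1+2m_0GK)\pi(x)+R(w),\qquad K_1:=K(K_0+m_0G).$$

**Corollary 4.4 (exact penalty).** *For every feasible control, the number $\Psi:=\Psi(x(1))$ satisfies $\Psi\ge\pi(x(1))\ge0$. The path $y$ of Theorem 3.1(i) satisfies (4.3) with $\delta=K\Psi$, and*

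$$\operatorname{dist}\big(O(w(1));\Gamma\big)\le K_1\Psi. \tag{4.11}$$

**Proof.** Write $\pi:=\pi(x(1))$. Both $|R(w(1))-R(y(1))|$ and $\|O(w(1))-O(y(1))\|$ are at most $m_0GK\pi$. Hence

$$\Psi\ge\pi+\big[R(y(1))+m_0K\pi\big].$$

The bracket is nonnegative because $y$ is $K\pi$-admissible. It follows that $\pi\le\Psi$ and $R(y(1))\le\Psi$. This gives (4.3), and (4.11) follows from Theorem 4.3(i). △

The costs used below are affine in $x(1)$. Discarding their constant terms puts them in the form (1.2).

## 5 Universality of Optimality Regions

We can now prove the main result.

**Theorem 5.1 (universality).** *For every $d\ge1$ there are an integer $n$, rational $n\times n$ matrices $A_0,A_1$, rational vectors $c_0,\dots,c_d\in\mathbb R^n$, and a rational vector $\omega\in[-1,1]^n$ with the following properties. The matrix $A_\theta:=A_0+\theta A_1$ is invertible for every $\theta$. Put $\bar b(t):=t\omega$, $c(\gamma):=c_0+\sum_{i=1}^d\gamma_ic_i$, and*

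$$D_\theta:=\big\{\gamma\in[-1,1]^d\ \big|\ \bar b\ \text{ is optimal for }P(A_\theta,c(\gamma))\big\}.$$

**(i)** *A set $D\subset[-1,1]^d$ equals $D_\theta$ for some $\theta\in\Theta$ if and only if it is closed and convex.*

**(ii)** *A set $D\subset[-1,1]^d$ equals $D_\theta$ for some rational $\theta\in\Theta$ if and only if it is effectively closed and convex.*

**(iii)** *If $\theta\in\Theta$ and $\gamma\in[-1,1]^d\setminus D_\theta$, then $\bar b$ admits a descent segment. Thus, for $\theta\in\Theta$ and $\gamma\in[-1,1]^d$, optimality, local optimality, and stationarity of $\bar b$ are equivalent.*

**Proof.** *Step 1: the machine.* Take a partial recursive function $\Phi(i,j)$ with values in $\mathbb Z^{d+1}$ such that the ranges $W^i$ of $\Phi(i,\cdot)$, $i\ge1$, include all r.e. subsets of $\mathbb Z^{d+1}$. Consider the counter machine with tape $\theta=\sum2\alpha_i3^{-i}$ that acts as follows.

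1. It reads bits and counts them in a counter $i$. After reading a bit equal to $1$, it may stop reading.
2. It increments a counter $j$ any number of times.
3. It computes $\nu=\Phi(i,j)$, stores each component $\nu_0,\dots,\nu_d$ as the difference of its own pair of counters, and moves to $q_*$.

The results of its accepting runs form the set $W_\theta:=\bigcup_{\alpha_i=1}W^i$.

*Step 2: the control problem.* Apply Sections 3 and 4 with $\rho=1/6$ and $\sigma=1/2$. The parameter $\theta$ enters only through $\zeta^0$, and it does so affinely. Hence (3.2) has an invertible matrix $A_0+\theta A_1$ with $A_0,A_1$ rational. Let $\bar b$ be given by (3.3).

Choose one $G$ for all $\theta\in[0,1]$. Since $\|z^0\|=S(z^0)=2$, the constant $K_1$ and the functions $\Psi$ and $O$ do not depend on $\theta$. Write $\nu(z)$ for the vector of the designated differences of counters, and define

$$\ell_\gamma(z):=\nu_0(z)+\sum_{i=1}^d\gamma_i\nu_i(z),\qquad J_\gamma(x):=K_1\Psi(x)+\ell_\gamma(O(w)).$$

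The linear part of $J_\gamma$ defines $c(\gamma)$. We have $J_\gamma(\bar x(1))=0$, and $|\ell_\gamma(z)|\le\|z\|$ for $\gamma\in[-1,1]^d$.

*Step 3: the optimality region.* For $W\subset\mathbb Z^{d+1}$ put

$$D(W):=\Big\{\gamma\in[-1,1]^d\ \Big|\ \nu_0+\sum_i\gamma_i\nu_i\ge0\ \text{ for all }\nu\in W\Big\}.$$

We show that $D_\theta=D(W_\theta)$ for $\theta\in\Theta$. If $\gamma\in D(W_\theta)$, then $\ell_\gamma\ge0$ on $\Gamma$. By (4.11), every feasible control satisfies $\ell_\gamma(O(w(1)))\ge-K_1\Psi$. Hence its cost is nonnegative, and $\bar b$ is optimal.

If $\gamma\in[-1,1]^d\setminus D(W_\theta)$, then some accepting run has $\ell_\gamma(z^k)<0$. Take its path $y$ from Proposition 4.1 and apply Theorem 3.1(ii) to $sy$ for $0\le s\le1/(3G\Lambda)$. The resulting controls and trajectories depend affinely on $s$. They have $\Psi=0$ and cost $s\rho^{2k}\ell_\gamma(z^k)$. This is a descent segment, which proves both $D_\theta=D(W_\theta)$ and (iii).

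*Step 4: proof of (i).* Each set $D(W)$ is closed and convex. Conversely, given a closed convex set $D\subset[-1,1]^d$, let

$$W:=\Big\{\nu\in\mathbb Z^{d+1}\ \Big|\ \nu_0+\sum_i\gamma_i\nu_i>0\ \text{ for all }\gamma\in D\Big\}. \tag{5.1}$$

A point outside the compact convex set $D$ can be strictly separated from it by a rational hyperplane, so $D=D(W)$. Every singleton is r.e., and therefore $W$ is a union of some of the sets $W^i$. Choosing the bits $\alpha_i$ accordingly gives $W_\theta=W$.

*Step 5: proof of (ii).* Suppose that $D$ is also effectively closed. A vector $\nu$ belongs to (5.1) exactly when the compact rational polytope

$$\Big\{\gamma\in[-1,1]^d\ \Big|\ \nu_0+\sum_i\gamma_i\nu_i\le0\Big\}$$

is covered by finitely many of the boxes that enumerate the complement of $D$. Covering by a given finite family is decidable. Thus $W$ is r.e., say $W=W^i$, and $\theta=2\cdot3^{-i}$ works.

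Conversely, let $\theta$ be rational. The function $F(\gamma):=\langle c(\gamma),\bar x(1)\rangle-V(A_\theta,c(\gamma))$ is nonnegative and Lipschitzian. By Proposition 2.1 it can be computed at rational points to any accuracy. Hence $\{F>0\}$ is the union of an r.e. family of open rational boxes, and $D_\theta=[-1,1]^d\setminus\{F>0\}$ is effectively closed. △

The last argument applies to every rational matrix, every rational affine family of costs, and every computable reference control. So the family in Theorem 5.1 already produces all the optimality regions in $[-1,1]^d$ that such data can produce in any dimension.

**Corollary 5.2 (undecidability for a fixed system).** *There are a rational invertible matrix $A$, a feasible control $\bar b(t)=t\omega$ with $\omega$ rational, and a computable sequence of rational vectors $c^k$ with the following property. If the $k$th Turing machine does not halt, then $\bar b$ is optimal for $P(A,c^k)$. If it halts, then $\bar b$ admits a descent segment.*

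**Proof.** Let $H\subset\{1,2,\dots\}$ be the halting set. Put $\gamma^k:=(1/k,1/k^2)$ and

$$\phi_k(\gamma):=\gamma_2-\frac{2\gamma_1}k+\frac1{k^2}-\frac1{k^2(k+1)^2}.$$

The number $\phi_k(\gamma^j)=(1/j-1/k)^2-k^{-2}(k+1)^{-2}$ is negative exactly when $j=k$. The set

$$D:=\{\gamma\in[-1,1]^2\mid\phi_k(\gamma)\ge0\ \text{ for all }k\in H\}$$

is convex and effectively closed, and it contains $\gamma^k$ exactly when $k\notin H$. Apply Theorem 5.1 and take $c^k:=c(\gamma^k)$. △

Call a condition on the problems $P(A,c^k)$ *verifiable* if the set of indices $k$ for which it holds is r.e. This covers every decidable condition. It also covers every condition asking for finitely described multipliers whose validity can be checked by an algorithm.

**Corollary 5.3 (incompleteness of verifiable optimality conditions).** *In the setting of Corollary 5.2 the following hold.*

**(i)** *Every verifiable necessary condition for the optimality of $\bar b$ holds for infinitely many $k$ for which $\bar b$ admits a descent segment.*

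**(ii)** *Every verifiable sufficient condition for the stationarity of $\bar b$ fails for infinitely many $k$ for which $\bar b$ is globally optimal.*

**(iii)** *There is no computable sequence of positive rationals $\varepsilon_k$ such that, for all $k$, $\varepsilon_k$-optimality of $\bar b$ in $P(A,c^k)$ implies its optimality.*

**Proof.** If (i) or (ii) failed, the complement of $H$ would differ from an r.e. set by a finite set, and so it would be r.e. If (iii) failed, each optimality gap would be either zero or greater than $\varepsilon_k$. Proposition 2.1 would then decide $H$. △

By (2.2) and assertion (iii), no computable choice of the mesh makes the guaranteed discretization error small enough to settle optimality.

These results also apply when the set is fixed and the control is a perturbation. In the variables $\hat x:=x-A^{-1}b$ and $b$, problem $P(A,c)$ has a linear terminal cost and the dynamics

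$$\dot{\hat x}\in-N(\hat x;C_0)-A^{-1}\beta,\qquad\dot b=\beta,\qquad\beta(t)\in[-1,1]^n.$$

## 6 Computing Optimal Solutions and Optimal Values

We first show that the existence assertion of Proposition 2.1 cannot be made constructive.

**Theorem 6.1 (a problem without computable optimal solutions).** *There are a rational invertible matrix $A$ and a rational vector $c$ such that $V(A,c)$ is rational and attained, but no optimal trajectory has a computable endpoint. In particular, no optimal control is computable.*

**Proof.** Take a decidable infinite binary tree without computable infinite branches. Consider a counter machine with tape $\theta=0$ that stores a binary word, initially empty, and works in rounds. In each round it passes through one of two designated idle edges $e^{(0)},e^{(1)}$, appends the corresponding bit, and decides whether the new word lies in the tree. If so, it starts another round. Otherwise it moves to a vertex different from $q_*$ with no outgoing edges. The vertex $q_*$ is isolated. There are no accepting runs, and the infinite runs correspond to the infinite branches, which exist by König's lemma.

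Take $\rho=1/6$ and $\sigma=1/2$. Add to the guarded system the form $h(y):=-S(y)$, choose $G$ for the enlarged list of forms, and assign to the new constraint the number $\eta:=1/(3G)$. Let $A$ be the matrix of (3.2), and use the cost

$$J(x):=(2K+1)\Psi(x)-S(w).$$

Theorem 3.1(i) and Corollary 4.4 give $S(w(1))\le\eta+2K\Psi$, and so $J(x(1))\ge\Psi-\eta\ge-\eta$. Now take the path of an infinite run from Proposition 4.1 and multiply it by $\eta/\Lambda$. The new path has speed $\eta$ and satisfies $S(y(t))=\eta t$. By Theorem 3.1(ii) it yields a control of cost $-\eta$. Thus the optimal value is $-\eta$.

Every optimal control therefore has $\Psi=0$ and $S(w(1))=\eta$. Its component $w=y$ satisfies the assumptions of Theorem 4.3(ii). The first coordinate of $\zeta^k$ is $6^{-k}$, so for some infinite run

$$\frac{(f_{e^{(0)}}(1))_1+2(f_{e^{(1)}}(1))_1}{\mu(1)}=\sum_{k\ge0}o_k6^{-k},$$

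where $o_k=1$ if $e_k=e^{(0)}$, $o_k=2$ if $e_k=e^{(1)}$, and $o_k=0$ otherwise.

If $x(1)$ were computable, this number would be computable too. Since $0\le\sum_{j>k}o_j6^{k-j}\le2/5$, the digits $o_k$ could be found one after another from its approximations. The nonzero digits would give a computable infinite branch, a contradiction. Finally, a computable control has a computable endpoint, by (2.2) and the nonexpansiveness of the catching-up steps. △

The optimal value can be approximated, and the same construction determines how hard this is. In the next theorem the dimension is part of the input, and numbers are written in binary.

**Theorem 6.2 (complexity of approximation).**

**(i)** *Given a rational invertible $A$, a rational $c$, and a rational $\varepsilon>0$, one can compute $V(A,c)$ within $\varepsilon$ in polynomial space.*

**(ii)** *It is PSPACE-hard to compute $V(A,c)$ within $1/3$.*

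**Proof.** For (i), choose $N$ with polynomially many bits such that $|c|L_A\sqrt{2/N}\le\varepsilon/4$. Take a grid $\Delta\mathbb Z^n$ such that $1/N$ is a multiple of $\Delta$. Rounding the values $b(t_j)$ down to this grid preserves the bounds $1/N$ on their increments. Round the state to the grid after each projection as well. By nonexpansiveness, these roundings change $x_N$ by at most $N\Delta(L_A+\sqrt n)$. A suitable $\Delta$ with polynomially many bits makes the resulting error in the cost at most $\varepsilon/4$.

A nondeterministic algorithm can guess the rounded control step by step, storing only the step number and the current control and state. Each projection is computed in polynomial space by trying all sets of active faces. Nondeterministic polynomial space equals PSPACE [18]. Hence we can decide in polynomial space whether some rounded process has cost below a given threshold, and bisection proves (i).

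For (ii), fix a Turing machine with a binary tape that decides a PSPACE-complete language. On a given input it uses $s$ cells, where $s$ is polynomial in the input length. Represent each cell by two registers holding $(1,0)$ or $(0,1)$, and take as vertices the pairs formed by a state and a head position. A transition becomes an edge that tests one register of the scanned cell for zero and, if the symbol changes, swaps the two registers. Join the accepting states to $q_*$ and insert idle edges as needed.

This is a machine of polynomial size with permutation matrices $M_e$ and $\|z^0\|=s$, and it satisfies (G). If it has an accepting run, then it has one of length $k\le T:=|Q|2^s$. Take $\sigma:=1/(4T)$, $\rho:=1-\sigma$, $\kappa:=2$, and $\Lambda_0:=1+2s/\sigma$. Use the moving set (3.2) and the cost

$$J(x):=6G\Lambda_0\big[K_1\Psi(x)-S(O(w))\big].$$

All these data can be computed in polynomial time.

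If the input is rejected, then $\Gamma=\{0\}$, and (4.11) shows that the minimum of $J$ is $J(\bar x(1))=0$. If the input is accepted, Proposition 4.1 gives a path with $S(O(y(1)))=\rho^{2k}s\ge1/2$. Applying Theorem 3.1(ii) to $y/(3G\Lambda_0)$ gives a control with $J\le-1$. Accuracy $1/3$ separates the two cases. △

We conclude with two examples. The first shows that the speed bounds in (1.3), several of which are active for the control (3.3), are essential to the construction.

**Example 6.3 (a finite test when no speed bound is active).** Let $\bar v=-A^T\bar\lambda$ with $\bar\lambda\ge0$, and suppose that $|\langle a_i,\bar v\rangle|<1$ for all $i$. The control $\bar b(t)=tA\bar v$ carries the point at the vertex of the cone, along $\bar x(t)=t\bar v$. By (2.1), every endpoint has the form $-A^T\lambda$ with $\lambda\ge0$, and its cost is $-\langle Ac,\lambda\rangle$. Every $\lambda\ge0$ close to $\bar\lambda$ is attained by a uniform translation. Hence $\bar b$ is optimal if and only if

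$$Ac\le0\quad\text{and}\quad\langle c,\bar v\rangle=0.$$

**Example 6.4 (a reachable set that is not subanalytic).** Let $D$ be the closed convex hull of the points $(1/k,1/k^2)$, $k\ge1$. It is effectively closed, so $D=D_\theta$ for a rational $\theta$. The reachable set of the corresponding system is compact. If it were subanalytic, it would be definable in an o-minimal structure, and so would be $D$ and its set of extreme points. This is impossible, because the latter set is countably infinite. In contrast, the reachable set of every catching-up discretization of the same system is a finite union of polytopes.
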